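# String Oblivious Transfer: The Cost of Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oblivious transfer (OT) of $L$-bit strings can be built from $\lceil L/\ell\rceil$ OTs of $\ell$-bit strings. For $L\ge\ell$, the known entropy bounds and the assisted common information bound show only that $L/\ell$ are needed. We ask whether the rounding can be amortized over many instances, for honest-but-curious parties and long strings with a fixed ratio of lengths.

It can, but only in part. Write the ratio as $k+\theta$, with $k\ge1$ an integer and $0<\theta<1$, and let $\kappa=\min(k,1/\theta)$. We show that the amortized cost exceeds the ratio by $\Theta((1-\theta)/\log_2 2\kappa)$, with absolute constants, and that it equals $k+(2+o(1))/\log_2\kappa$ as $\kappa\to\infty$. The cost jumps at every positive integer, but always by less than one OT. The protocols are perfectly secure, and the converse allows statistical error and unlimited interaction.

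## I. Introduction

Suppose Alice and Bob have a supply of OTs of 16-bit strings. Four of these, used with the same choice bit, transfer one of two 64-bit strings. For 65-bit strings the same method spends a fifth OT on a single bit. If many transfers are needed, one would like them to share this last OT. The obstacle is that they have independent choice bits, while an OT has only one.

Dodis and Micali [3] showed that $L/\ell$ OTs of length $\ell$ are needed for one OT of length $L$. The bound was extended to many instances by Wolf and Wullschleger [4] and to statistical security by Winkler and Wullschleger [5]. Stronger bounds on OT reductions are known for perfect security against malicious parties [6], a model we do not consider.

Prabhakaran and Prabhakaran [1], [2] generalized the monotones of [4] to a three-dimensional region. Their example in [1] is a pair of string OTs in opposite directions. They showed that it yields only one pair of bit OTs, however long the strings are. So when strings are shortened, the ratio of lengths must be rounded up in full. We study what happens when they are lengthened. Here the region gives nothing beyond $L/\ell$ (Proposition 2.1), and we know of no earlier result separating the amortized cost from either $L/\ell$ or $\lceil L/\ell\rceil$.

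The first part of our answer is a protocol. Bob deliberately makes a few wrong choices in one transfer, and their positions encode his choices in other transfers. This combines matrix embedding from steganography [7] with ramp secret sharing [8]. Secret sharing is also used to tolerate bad OT instances in combiners [9].

The second part is a converse that matches the protocol for long strings. In any secure protocol, the encoding of Bob's output choices into his setup choices must expand Hamming distances. Polyanskiy [10] studied related maps and asked whether they must resemble repetition codes. The Friedgut–Kalai–Naor theorem [11] shows that a nearly lossless encoding is a repetition code with sparse errors. A new entropy inequality then limits what those errors can convey. Its proof uses conditionally independent copies, as in [13], and the chain-rule argument behind Shearer's inequality [14].

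## II. Preliminaries

Logarithms are to base 2, $h$ is binary entropy, and $d$ is Hamming distance. All proofs are in the appendix.

### A. Secure sampling of string OT

In the correlation $\mathsf{OT}^\ell$, Alice holds $X=(K_0,K_1)$ and Bob holds $Y=(D,K_D)$. The strings $K_0,K_1\in\{0,1\}^\ell$ and the bit $D$ are independent and uniform. The *two-way* correlation of [1] consists of two independent copies, one with the roles exchanged.

The parties receive $n$ copies of $\mathsf{OT}^\ell$, toss private coins and exchange messages. They want to sample $(U,V)$, which consists of $m$ copies of $\mathsf{OT}^L$. Let $A,B$ be their views and $\hat U,\hat V$ their outputs. The protocol is *$\epsilon$-secure* if there are randomized maps $\Sigma_A,\Sigma_B$ such that, in total variation,

- $(\hat U,\hat V,A)$ is within $\epsilon$ of $(U,V,\Sigma_A(U))$, and
- $(\hat U,\hat V,B)$ is within $\epsilon$ of $(U,V,\Sigma_B(V))$.

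**Definition 2.1.** The *amortized cost* is
$$N(\ell,L)=\lim_{\epsilon\downarrow0}\ \inf\{n/m:\text{ an $\epsilon$-secure protocol exists}\}.$$
We write $\underline N(\rho)$ and $\overline N(\rho)$ for its lower and upper limits as $\ell\to\infty$ and $L/\ell\to\rho$.

### B. Known bounds

For $L\ge\ell$, concatenation and [5, Corollary 1] give
$$L/\ell\le N(\ell,L)\le\lceil L/\ell\rceil. \tag{1}$$

Let $\mathcal R_\ell$ be the assisted residual information region of $\mathsf{OT}^\ell$, also called its region of tension. It consists of the points that are componentwise at least
$$\big(I(Y;Q|X),\ I(X;Q|Y),\ I(X;Y|Q)\big)$$
for some $Q$. It is closed and convex, and $N(\ell,L)\,\mathcal R_\ell\subseteq\mathcal R_L$ [2]. This inclusion cannot improve (1).

**Proposition 2.1.** If $L\ge\ell$, then $(L/\ell)\,\mathcal R_\ell\subseteq\mathcal R_L$.

## III. The Cost of Rounding

For a non-integer $\rho>1$, put
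$$k=\lfloor\rho\rfloor,\qquad\theta=\rho-k,\qquad\kappa=\min(k,1/\theta).$$

**Theorem 3.1.** There are absolute constants $\gamma_1,\gamma_2>0$ such that, for every non-integer $\rho>1$,
$$\rho+\gamma_1\frac{1-\theta}{\log2\kappa}\ \le\ \underline N(\rho)\ \le\ \overline N(\rho)\ \le\ \rho+\gamma_2\frac{1-\theta}{\log2\kappa}. \tag{2}$$
Further, as $\kappa\to\infty$, both $\underline N(\rho)$ and $\overline N(\rho)$ equal
$$k+\frac{2+o(1)}{\log\kappa}. \tag{3}$$
The same holds when both the setup and the target are two-way.

Thus, for large $\kappa$, about $\frac12\log\kappa$ transfers can share each additional OT, and no more. By (1), the cost at the integer ratio $k$ is exactly $k$. The next statement describes the jump just above it.

**Corollary 3.2.** For every integer $k\ge1$,
$$k+\frac{\gamma_1}{\log2k}\le\liminf_{\rho\downarrow k}\underline N(\rho)\le\limsup_{\rho\downarrow k}\overline N(\rho)\le k+\frac3{\log10}<k+0.904.$$
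As $k\to\infty$, both limits equal $k+(2+o(1))/\log k$.

So for long strings with a ratio slightly above any positive integer, both inequalities in (1) are strict.

We do not determine the exact cost at a fixed non-integer ratio. In particular, concatenation may be optimal when $\theta$ is close to 1. The converse also says nothing about short strings, such as $\ell=2$ and $L=3$.

## IV. Protocols

Let $L=k\ell+s$, with $k\ge1$ and $0<s<\ell$. We divide the target transfers into *carriers* and *passengers*. A passenger sends its first $k\ell$ bits by concatenation. Its last $s$ bits, the *tail*, are sent through the OTs of the carriers.

**Proposition 4.1.** Let $M\ge2$, $g\ge1$ and $w\ge g(2^M-1)$ be integers with
$$(w-2g)(\ell-Ms)\ge L,\qquad 2^{\ell-Ms}\ge w.$$
Then $gM+1$ copies of $\mathsf{OT}^L$ can be sampled with perfect security from $w+kgM$ copies of $\mathsf{OT}^\ell$.

**Example 4.1.** Take $\ell=16$, $L=65$, $M=3$, $g=1$ and $w=7$. The carrier uses seven OTs and tolerates one wrong choice. Bob places this error so that the Hamming syndrome of his seven choices equals the choices of three passengers. Four 65-bit OTs then cost nineteen 16-bit OTs, where concatenation uses twenty.

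A second construction gives a saving for every $k$ when the tails are short enough.

**Proposition 4.2.** Let $a\ge1$ be an integer and $q=\lfloor a\log5\rfloor$. If
$$\lceil(\ell+s)/2\rceil+q\,2^{4a-1}s\le\ell,$$
then $a+q$ copies of $\mathsf{OT}^L$ can be sampled with perfect security from $k(a+q)+3a$ copies of $\mathsf{OT}^\ell$.

With $a=4$, thirteen transfers cost $13k+12$ OTs.

## V. Structure of Secure Protocols

Fix a non-integer $\rho>1$ and let $\delta=\underline N(\rho)-\rho\le1$. Choose a sequence of $\epsilon$-secure protocols with
$$\ell\to\infty,\qquad L/\ell\to\rho,\qquad n/m\to\rho+\delta,\qquad\epsilon\to0.$$
Terms $o(m)$ and $o(\ell m)$ refer to this sequence. We now write choice bits as $\pm1$.

Let $K$ be Alice's $2n$ setup strings, which we call *keys*, and let $D\in\{\pm1\}^n$ be Bob's setup choices. Let $S$ be Alice's $2m$ output strings, which we call *secrets*, and let $C\in\{\pm1\}^m$ be Bob's output choices. Then $K_D$ and $S_C$ denote the selected strings. In the two-way case these symbols refer to the OTs in which Alice is the sender.

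By security, we can change $C$ on an event of probability at most $2\epsilon$ to make it uniform and independent of $A$. We do so from now on. A *replica* is a pair $(D',C')$ such that $(A,D',C')$ has the law of $(A,D,C)$. Any uniform $C'$ independent of $A$ extends to a replica: draw $D'$, with fresh randomness, from the conditional law of $D$ given $(A,C)$.

**Lemma 5.1.** For every replica jointly distributed with $(A,D,C)$,
$$\mathbb E\,d(D,D')\ge\rho\,\mathbb E\,d(C,C')-o(m).$$

Given $A$, choose for each $i$ an index $\pi(i)\in[m]$ and a sign $\sigma_i$ that minimize
$$t_i=\Pr[Z_i=1\mid A],\qquad\text{where }Z_i=\mathbf 1[D_i\ne\sigma_iC_{\pi(i)}].$$
This writes $D$ as a repetition encoding of $C$ with error pattern $Z$. The errors are few.

**Lemma 5.2.** There is an absolute constant $\gamma$ such that $\mathbb E\sum_it_i\le\gamma\delta m+o(m)$. Further, for each $\lambda\in(0,1)$ there is a $b_\lambda>0$, depending only on $\lambda$, such that
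$$\mathbb E\sum_{i:\,t_i\le b_\lambda}t_i\le\frac{1+\lambda}{4\lambda^2}\,\delta m+o(m).$$

The last lemma says that OTs whose choice bits are nearly constant contribute little, however many of them there are. It is the source of the term $1/\theta$ in $\kappa$.

**Lemma 5.3.** Fix $0<\tau<\eta\le1/2$. Let $W$ be a random variable that determines $A$ and sets $I\subseteq[n]$, $J\subseteq[m]$. Suppose that, conditioned on $W$,

- each $C_j$ with $j\notin J$ is constant,
- each $C_j$ with $j\in J$ takes each value with probability at least $\eta$, and
- each $D_i$ with $i\notin I$ takes some value with probability at least $1-\tau$.

Then
$$\rho\,\mathbb E|J|-\mathbb E|I|\le\frac{2\tau}{\eta-\tau}\,\delta m+o(m).$$

## Appendix

### Proof of Proposition 2.1

Put $\mathcal R_0=\mathbb R_+^3$. We first show that $2\mathcal R_\ell\subseteq\mathcal R_{\ell-1}+\mathcal R_{\ell+1}$.

Fix $Q$ for $\mathsf{OT}^\ell$. View $(K_0,K_1)$ as $\ell$ columns $K^1,\dots,K^\ell$ of two bits each. Let $G=(Q,K^{<\ell})$, and let $K^{\ell+1}$ be a conditionally independent copy of $K^\ell$ given $(G,D)$. For $t\in\{\ell-1,\ell,\ell+1\}$, set
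$$x_t=H(D|K^{\le t},Q),\quad y_t=H(K^{\le t}|D,Q),\quad z_t=H(K_D^{\le t}|D,Q).$$
Then
$$R_t=\big(1-x_t,\ \ t-y_t+z_t,\ \ H(D|Q)+z_t-x_t\big)\in\mathcal R_t.$$
For $t\le\ell$ this is the point given by $Q$. For $t=\ell+1$, XOR the last column with a uniform pad and include the pad in $Q$. This restores the law of $\mathsf{OT}^{\ell+1}$ and preserves the displayed entropies.

By the choice of the copy, $y_t$ is affine in $t$. The sequence $z_t$ is concave because conditioning reduces entropy. The sequence $x_t$ is convex because
$$I(D;K^{\ell+1}|G,K^\ell)\le I(D;K^{\ell+1}|G)=I(D;K^\ell|G).$$
Hence $R_{\ell-1}+R_{\ell+1}\le2R_\ell$, which proves the inclusion.

For each $\mu\in\mathbb R_+^3$, the function $\phi(t)=\inf_{R\in\mathcal R_t}\mu\cdot R$ is therefore concave, with $\phi(0)=0$. So $\phi(L)\le(L/\ell)\phi(\ell)$. Since the regions are closed, convex and upward closed, the proposition follows. ∎

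### Proof of Proposition 4.1

A copy of $\mathsf{OT}^\ell$ gives one perfectly secure OT on chosen inputs [15]. It therefore suffices to give a reduction for chosen inputs and run it on uniform ones.

We use the following ramp scheme. If $2^b\ge w>2g$, a secret of at most $(w-2g)b$ bits can be split into $w$ shares of $b$ bits, so that any $w-g$ shares determine it and any $g$ shares are uniform whatever its value. To do this, take a polynomial of degree less than $w-g$ over $\mathrm{GF}(2^b)$. Let its lowest $g$ coefficients be uniform and the others hold the secret. The shares are its values at $w$ distinct points.

There is one carrier, with $w$ OTs, and there are $g$ groups of $M$ passengers. Give each group its own $2^M-1$ carrier OTs, labelled by the nonzero $p\in\{0,1\}^M$.

*Bob's choices.* Let $c$ be his carrier choice. He uses $c$ in every carrier OT, with one kind of exception: in a group whose passenger choices form $v\ne0$, he uses $1-c$ at label $v$. Since $2^{M-1}$ is even, the XOR of his choices over the labels with $p_j=1$ equals $v_j$.

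*Alice's strings.* She shares her two carrier secrets independently, with $b=\ell-Ms$. String $e\in\{0,1\}$ of the $i$th carrier OT contains the $i$th share of secret $e$. This leaves $M$ segments of $s$ bits.

Let $u_0,u_1$ be the tails of passenger $j$ in some group. Alice picks strings $r_p$, for the labels with $p_j=1$, uniformly subject to $\bigoplus_pr_p=u_0$. At label $p$, segment $j$ of her two strings holds $r_p$ and $r_p\oplus u_0\oplus u_1$, respectively. Unused segments are zero.

*Correctness and security.* Bob gets at least $w-g$ shares of carrier secret $c$ and at most $g$ shares of the other. For passenger $j$ he gets strings that are uniform subject to having XOR $u_{v_j}$. He thus recovers all his outputs, and the law of his view depends only on them and on his choices. Alice receives nothing. The passengers' first $k\ell$ bits use the other $kgM$ OTs. ∎

### Proof of Proposition 4.2

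Use $a$ carriers and $q$ passengers. Each carrier sends $(k-1)\ell$ bits by concatenation. It sends the other $\ell+s$ bits through four OTs, using the ramp scheme with $w=4$, $g=1$ and $b=\lceil(\ell+s)/2\rceil$.

In these four OTs Bob repeats the carrier's choice and adds one of the five error patterns of weight at most one. Since $2^q\le5^a$, he can encode the passenger choices injectively in the $a$ patterns. His choice vector $x\in\{0,1\}^{4a}$ determines the patterns. The choice of passenger $j$ is therefore a function $f_j(x)$, which we extend arbitrarily to all of $\{0,1\}^{4a}$.

For every $j$ and every $y\in\{0,1\}^{4a}$, Alice independently splits tail $f_j(y)$ of passenger $j$ into $4a$ XOR shares, as in [16]. She puts share $i$ into string $y_i$ of OT $i$. This takes $q2^{4a-1}s$ bits in each string.

Bob gets all the shares for $y=x$ and misses at least one for every other $y$. Correctness and security follow as before. The number of OTs is $(k+3)a+kq$. ∎

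### Entropy estimates

We write $\lesssim$ for an inequality that holds up to $o(\ell m)$. For a tuple $G$ of strings, let $\operatorname{def}(G|\cdot)$ be its expected total length minus $H(G|\cdot)$. The conditioning will always determine which strings belong to the tuple.

Let $T$ be the transcript. In the two-way case, include in $T$ Alice's part of the reverse setup OTs. In both cases $A$ determines $T$, and $H(T|B)\le n$. Call $\Omega$ a *frame* if it determines $T$ and $H(\Omega|T)=o(\ell m)$.

**Lemma A.1.** If a frame $\Omega$ determines a replica $(D',C')$, then
$$H(S_{C'}|K_{D'},\Omega)\lesssim0,\qquad\operatorname{def}(S_{-C'}|S_{C'},K_{D'},\Omega)\lesssim0, \tag{4}$$
uniformly over such replicas. For every frame,
$$\operatorname{def}(K|\Omega)\lesssim2\delta\ell m,\qquad H(K|S,\Omega)\lesssim2\delta\ell m. \tag{5}$$

*Proof.* First consider the unmodified $C$. Before any message is sent, the parties' data are independent given $(D,K_D)$ and Alice's part of any reverse OTs. Each message is a function of one party's data and the earlier messages, so conditioning on it preserves this independence. Thus $A$ and $B$ are independent given $(D,K_D,T)$. As $B$ determines $C$, they are also independent given $G=(D,K_D,T,C)$. Fano's inequality now gives
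$$H(S_C|G)=H(S_C|G,B)\lesssim0.$$
Security and continuity of conditional entropy [5, Lemma 1] give
$$H(S|G)\ge H(S|B,T)\ge H(S|B)-n\gtrsim Lm.$$

Modifying $C$ changes these estimates by at most $m+2\epsilon Lm$. They then hold for every replica, because $A$ determines $K$, $S$ and $T$. Conditioning on $\Omega$ changes an entropy by at most $H(\Omega|T)$. This proves (4).

Next take a replica with $C'=-C$, and the frame $\Omega_0=(T,D,C,D',C')$. Applying (4) to both $(D,C)$ and $(D',C')$ gives $H(S|K,\Omega_0)\lesssim0$ and
$$H(S|\Omega_0)\ge H(S_C|S_{-C},\Omega_0)+H(S_{-C}|S_C,\Omega_0)\gtrsim2Lm.$$
So $I(K;S|\Omega_0)\gtrsim2Lm$. Changing the frame changes this quantity by $o(\ell m)$. Since $K$ has $2\ell n$ bits, (5) follows. ∎

### Proof of Lemma 5.1

Condition on the frame $(T,D,C,D',C')$. By (4),
$$\begin{aligned}Lm\lesssim H(S|K_D)&\le H(K_{D'}|K_D)+H(S_C,S_{C'}|K_D,K_{D'})+H(S|S_C,S_{C'})\\&\lesssim\ell\,\mathbb E\,d(D,D')+L\big(m-\mathbb E\,d(C,C')\big).\end{aligned}$$
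Rearrange and divide by $\ell$. ∎

### Proof of Lemma 5.2

We use two facts about the uniform measure on $\{\pm1\}^m$.

- *The FKN theorem* [11], [12]. There is an absolute constant $\gamma_0$ with the following property. If the squared degree-one Fourier coefficients of a $\pm1$-valued function sum to at least $1-\xi$, then it agrees with some $\pm C_j$ except with probability at most $\gamma_0\xi$.
- *Hypercontractivity* [12]. If the pairs $(C_j,C'_j)$ are independent, with uniform marginals and correlation $-\lambda$, then $\mathbb E[z(C)z(C')]\le\|z\|_{1+\lambda}^2$ for every $z$.

Take such a $C'$, with $(C,C')$ independent of $A$. Draw $D$ and $D'$ independently from their conditional laws given $(A,C)$ and $(A,C')$. Put $\Delta_i=\lambda+\mathbb E[D_iD'_i|A]$. Then
$$\mathbb E\,d(C,C')=\tfrac12(1+\lambda)m,\qquad\mathbb E\,d(D,D')=\tfrac12\,\mathbb E\sum_i(1+\lambda-\Delta_i).$$
Lemma 5.1 gives
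$$\mathbb E\sum_i\Delta_i\le(1+\lambda)\delta m+o(m). \tag{6}$$

Now fix $A$ and $i$. Let $f(C)=\mathbb E[D_i|C]$, let $f_1$ be its degree-one part, and put $\xi=1-\|f_1\|_2^2$. The other Fourier coefficients have total square at most $\xi$. Hence
$$\Delta_i=\lambda+\sum_{\alpha\subseteq[m]}(-\lambda)^{|\alpha|}\hat f(\alpha)^2\ge(\lambda-\lambda^3)\xi\ge0. \tag{7}$$

We have $\mathbb E(D_i-f_1)^2=\xi$, so $D_i\ne\operatorname{sgn}f_1$ with probability at most $\xi$. Also $\mathbb E|f_1|\ge\mathbb E[D_if_1]=\|f_1\|_2^2$. By Cauchy–Schwarz, $\operatorname{sgn}f_1$ therefore has degree-one weight at least $1-\xi$. The FKN theorem gives $t_i\le(\gamma_0+1)\xi$. Together with (6) and (7) at $\lambda=1/2$, this proves the first claim with $\gamma=4(\gamma_0+1)$.

For the second claim, write $D_i=\sigma_iC_{\pi(i)}(1-2Z_i)$ and let $z(C)=\mathbb E[Z_i|C]\in[0,1]$. Expanding the product and using hypercontractivity,
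$$\Delta_i\ge4\lambda t_i-4\,\mathbb E[z(C)z(C')]\ge4\lambda t_i-4t_i^{2/(1+\lambda)}.$$
This is at least $4\lambda^2t_i$ whenever $t_i\le b_\lambda:=(\lambda-\lambda^2)^{(1+\lambda)/(1-\lambda)}$. The remaining $\Delta_i$ are nonnegative, so (6) proves the claim. ∎

### Proof of Lemma 5.3

Consider a tuple $G=(G_x)$ of strings and an independent random index set $F$. Put $p_x=\Pr[x\in F]$ and $h_x=H(G_x|G_{<x})$. With $F$ included in the conditioning, the chain rule gives
$$H(G_F|G_{F^c})\le\sum_xp_xh_x\le H(G_F).$$
If all $p_x\ge\eta$, it follows that
$$H(G_F)\ge\eta H(G),\qquad\operatorname{def}(G_F|G_{F^c})\ge\eta\operatorname{def}(G). \tag{8}$$
If all $p_x\le\tau$, it follows that
$$H(G_F|G_{F^c})\le\tau H(G),\qquad\operatorname{def}(G_F)\le\tau\operatorname{def}(G). \tag{9}$$
These inequalities remain valid given further variables, provided $F$ is independent of them and $G$ jointly. If the strings have at most $L$ bits and each $p_x$ violates its bound by at most $e_x$, the inequalities hold up to $L\sum_xe_x$.

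*The frame.* Let $r=\lceil\sqrt\ell\,\rceil$. Given $W$, draw $r$ independent pairs from the conditional law of $(D,C)$. Each is a replica. Let $\Omega$ consist of $T$, $I$, $J$, the constant values of $C$ outside $J$, the likely values of $D$ outside $I$, and these replicas. It is a frame, since $H(\Omega|T)\le(r+2)(n+m)$.

Let $(D',C')$ be one of the $r$ replicas, selected by an independent uniform index. All entropies below are conditioned on $\Omega$ and this index. For fixed $\Omega$, the selection is independent of $(K,S)$, and its probabilities are empirical frequencies. In expectation, each frequency is within $r^{-1/2}$ of the corresponding probability given $W$. Hence (8) and (9) apply to the sets selected below with total error $O(L(n+m)/\sqrt r)=o(\ell m)$.

Split the keys into three tuples. The tuple $K^0$ contains both keys of each $i\in I$. The tuples $K^+$ and $K^-$ contain the likely and unlikely keys of the other OTs. Split the secrets into $S^0,S^+,S^-$ in the same way, using $J$. Let $F$ be the set of $i\notin I$ at which $D'_i$ takes its unlikely value.

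*Unlikely keys reveal little.* Put $\Phi=H(S^+,S^0|K^+,K^0)$. Every key of $K_{D'}$ lies in $(K^+,K^0,K_F^-)$. Therefore
$$\begin{aligned}
\eta\Phi&\lesssim H(S_{C'}|K^+,K^0)&&\text{by (8)}\\
&\lesssim I(S_{C'};K_F^-|K^+,K^0)&&\text{by (4)}\\
&\le\operatorname{def}(K_F^-|K^+,K^0,S^+,S^0)\\
&\lesssim\tau\operatorname{def}(K^-|K^+,K^0,S^+,S^0)&&\text{by (9)}\\
&\le\tau\big(\operatorname{def}(K)+\Phi\big).
\end{aligned}$$

*Missing likely keys hide little.* Put $\Psi=\operatorname{def}(S^0,S^-|S^+,K^+)$. Every key of $K^+$ lies in $(K_{D'},K_F^+)$. Therefore
$$\begin{aligned}
\eta\Psi&\lesssim\operatorname{def}(S_{-C'}|S_{C'},K^+)&&\text{by (8)}\\
&\lesssim I(S_{-C'};K_F^+|S_{C'},K_{D'})&&\text{by (4)}\\
&\le H(K_F^+|K_{F^c}^+,S^+)\\
&\lesssim\tau H(K^+|S^+)&&\text{by (9)}\\
&\le\tau\big(H(K|S)+\Psi\big).
\end{aligned}$$

By (5), both $\Phi$ and $\Psi$ are at most $2\tau\delta\ell m/(\eta-\tau)+o(\ell m)$. Finally,
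$$2L\,\mathbb E|J|-\Psi\le H(S^0|S^+,K^+)\le H(K^0)+\Phi\le2\ell\,\mathbb E|I|+\Phi.$$
Dividing by $2\ell$ proves the lemma. ∎

### Proof of Theorem 3.1

*Upper bounds.* For large $\kappa$, take
$$M=\lfloor\log\kappa-2\log\log\kappa\rfloor,\qquad g=\lfloor k/2^M\rfloor,\qquad w=2g+1+\Big\lfloor\frac\rho{1-M\theta}\Big\rfloor.$$
Then $w\ge k\ge g2^M$ and $(w-2g)(1-M\theta)>\rho$. So Proposition 4.1 applies once $\ell$ is large and $L/\ell$ is close to $\rho$. It gives
$$\overline N(\rho)-k\le\frac{w-k}{gM+1},\qquad\text{where }\ w-k\le2g+1+\frac{\theta(1+kM)}{1-M\theta}.$$
As $\kappa\to\infty$, we have $g\to\infty$, $M\theta\to0$ and
$$\theta kM/g\le2\theta\,2^MM\le2M/\log^2\kappa\to0.$$
Hence $w-k\le(2+o(1))g$, which proves the upper bound in (3).

This also gives the upper bound in (2) for large $\kappa$. For bounded $\kappa$ it follows from $\overline N(\rho)\le k+1$. In the two-way case, run the protocol in each direction.

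*Lower bounds: counting repetitions.* Let $J_0=\{j:|\pi^{-1}(j)|\le k\}$ and $I_0=\pi^{-1}(J_0)$. These sets depend only on $A$. Flipping $C$ on $J_0$ thus gives a uniform $C'$ independent of $A$, which we extend to a replica with error pattern $Z'$. We have $d(D,D')\le|I_0|+\sum_i(Z_i+Z'_i)$. Lemmas 5.1 and 5.2 give
$$\rho\,\mathbb E|J_0|\le\mathbb E|I_0|+2\gamma\delta m+o(m).$$
Substitute first $|I_0|\le k|J_0|$, and then $|I_0|\le n-(k+1)|J_0^c|$. This yields
$$\theta\,\mathbb E|J_0|\le2\gamma\delta m+o(m),\qquad(1-\theta)\,\mathbb E|J_0^c|\le(1+2\gamma)\delta m+o(m). \tag{10}$$
Since $|J_0|+|J_0^c|=m$, we get $\delta\ge\theta(1-\theta)/(1+2\gamma)$. This proves the lower bound in (2) for $\theta>1/2$. Assume from now on that $\theta\le1/2$.

*Lower bounds: revealing errors.* Fix $\eta\in(0,1/2)$ and put $\tau=\theta\eta^2/4$. Given $A$, reveal $C_j$ for every $j\notin J_0$. Then, for as long as possible, reveal the first variable in a fixed order that is of one of these kinds:

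- an unrevealed $C_j$ that has a value of conditional probability below $\eta$;
- an unrevealed $Z_i$ whose conditional probability of being 1 exceeds $\tau$.

Probabilities here are conditioned on $A$ and on everything revealed so far.

Let $W$ consist of $A$ and the record of this process. Let $J\subseteq J_0$ index the unrevealed $C_j$, and let $I=\pi^{-1}(J)$. For $i\notin I$, the bit $C_{\pi(i)}$ is known, and $Z_i$ is either known or equal to 1 with probability at most $\tau$. So the hypotheses of Lemma 5.3 hold. Since $|I|\le k|J|$, $\delta\le1$ and $2\tau/(\eta-\tau)\le\theta\eta$, the lemma gives $\mathbb E|J|\le\eta m+o(m)$. Therefore
$$m=H(C|A)\le H(W|A)+\eta m+o(m). \tag{11}$$

*Lower bounds: the entropy of the record.* Let $p_i$ be the conditional probability of $Z_i=1$ just before $Z_i$ is revealed, and let $p_i=0$ if it is never revealed. Then
$$\mathbb E[p_i|A]=\Pr[Z_i=1\text{ and $Z_i$ is revealed}\mid A]\le t_i.$$
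The chain rule, applied along the process, gives
$$H(W|A)\le\mathbb E|J_0^c|+m\,h(\eta)+\mathbb E\sum_ih(p_i). \tag{12}$$

Put $\nu=\eta^2/(4e\kappa)$, and recall that $h(p)\le p\log(e/p)$. There are two cases.

- If $\kappa=1/\theta$, every nonzero $p_i$ exceeds $\tau=e\nu$. So $h(p_i)\le p_i\log(1/\nu)$.
- If $\kappa=k$, use the tangent bound $p\log(e/p)\le p\log(1/\nu)+\nu\log e$. The extra terms sum to at most $n\nu\log e\le\eta m+o(m)$, because $n\le(k+1)m+o(m)$.

Apply these bounds to the indices with $t_i\le b_\lambda$. For the others use $h(p_i)\le1\le t_i/b_\lambda$. Combining (10)–(12) with Lemma 5.2 and passing to the limit, we obtain
$$1-2\eta-h(\eta)\le\delta\left(2+4\gamma+\frac\gamma{b_\lambda}+\frac{1+\lambda}{4\lambda^2}\log\frac{4e\kappa}{\eta^2}\right).$$

Taking $\eta=1/20$ and $\lambda=1/2$ proves the lower bound in (2). For (3), let $\kappa\to\infty$ first, and then let $\eta\to0$ and $\lambda\to1$. This gives $\liminf\delta\log\kappa\ge2$, and $\underline N(\rho)\ge k+\delta$. The lemmas were proved for two-way protocols as well, so the lower bounds hold in that case too. ∎

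### Proof of Corollary 3.2

When $\theta\le1/k$ we have $\kappa=k$. The lower bound and the asymptotic statement thus follow from Theorem 3.1.

For fixed $a$, Proposition 4.2 applies when $\theta$ is small enough and $\ell$ is large. It gives
$$\overline N(k+\theta)\le k+\frac{3a}{a+\lfloor a\log5\rfloor}.$$
Let $\theta\downarrow0$ and then $a\to\infty$. ∎
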